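# On the Worst-Case Gap Between Back-Projection and Least Squares in Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear inverse problems are often solved by projected gradient descent (PGD) on a least squares (LS) or a back-projection (BP) fidelity term. Tirer and Giryes showed that a natural upper bound on the convergence rate is never worse for BP. We determine how far this ordering extends to the actual numbers of iterations.

Let the prior set be closed and convex, use the standard step-size, and suppose that $N$ LS iterations take every point within distance $r$ of the solution to within distance $\varepsilon\le r/4$. If the solution fits the measurements exactly, then BP reaches accuracy $2\varepsilon$ in $(N+1)(\log\log(r/\varepsilon)+O(1))$ iterations. For large $N$ the double logarithm is necessary, with leading constant one, even for the $\ell_1$-ball and condition numbers arbitrarily close to one. We prove a sharp bound in the opposite direction as well. If the two objectives have a common minimizer with a residual of size $\nu$, the bound gains a term of order $(N\nu/\varepsilon)^2$, and a $2\times3$ example shows that this term is necessary. We also treat distinct minimizers and the proximal gradient method.

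## 1. Introduction

In a linear inverse problem, a signal $x_{gt}\in\mathbb R^n$ is to be estimated from $y=Ax_{gt}+\text{noise}$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. A usual approach is to minimize a fidelity term over a prior set $\mathcal K$, such as an $\ell_1$-ball. Two fidelity terms in use are

$$\ell_{LS}(x)=\tfrac12\|y-Ax\|^2,\qquad \ell_{BP}(x)=\tfrac12\|A^\dagger(y-Ax)\|^2,$$

where $A^\dagger=A^T(AA^T)^{-1}$. The BP term was identified in [13], and weightings that interpolate between the two terms have since been used with diffusion priors [4].

In experiments, PGD needs fewer iterations with BP than with LS. Tirer and Giryes [14] explained this by extending the analysis of [10]. They bounded the two rates at a point $x_*$ by quantities $P_{LS}$ and $P_{BP}$, defined through restricted eigenvalues, and proved that $P_{BP}\le P_{LS}$ for every $A$. They noted that this compares upper bounds, so a conclusion about the true rates requires $P_{LS}$ to be tight. They expected the residual term in their estimate not to affect the comparison. They also expected the advantage to persist when the two minimizers are merely similar [14, §3.2–3.3].

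Several other results bear on this question. For random matrices with orthonormal rows, restricted singular values were bounded in [12]. PGD with the BP term is the method of alternating projections (see, e.g., [6]), whose exact asymptotic rates are known for some nontransversal intersections [9]. Error bounds imply complexity bounds [3], and suitable regularity is necessary for linear convergence [7, 8]. To our knowledge, none of these results compares the actual LS and BP iteration counts at a finite accuracy for a general convex prior.

**Contribution.** We give such a comparison and show that it is sharp. As in the guarantees of [14], we use the standard step-size and take the worst case over initial points, here within distance $r$ of the solution. Let the prior be convex, and suppose that $N$ LS iterations reach accuracy $\varepsilon\le r/4$.

1. For consistent data, BP reaches accuracy $2\varepsilon$ in $(N+1)(\log\log(r/\varepsilon)+O(1))$ iterations (Theorem 3.4). For large $N$, there are noiseless $\ell_1$ problems on which BP, started at zero, needs $N(\log\log(r/\varepsilon)-O(1))$ iterations (Theorem 3.5).
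2. In the same setting, for large iteration counts, the greatest possible gain of BP is a factor $\kappa(\log\log(r/\varepsilon)+O(1))$. Here $\kappa>1$ is a fixed bound on the condition number of $AA^T$.
3. For a common minimizer with residual $\nu$, BP can be quadratically slower than LS, and no worse (Proposition 3.1 and Theorem 3.6). For distinct minimizers, we identify up to a constant the accuracy below which no comparison is possible (Proposition 3.7).
4. For the proximal gradient method, with a common minimizer and an LS regularization weight no larger than that of BP, a logarithm replaces the double logarithm. This too is necessary (Theorem 4.1).

The main tool is a lower bound on every feasible PGD orbit for consistent data (Lemma 3.2). It also shows that $P_{LS}$ and $P_{BP}$ are the exact worst-case asymptotic rates in that case.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_H^2=v^THv$ for $H\succeq0$. Logarithms are natural, and $C$ denotes an absolute constant. The *condition number* of an instance is that of $AA^T$, and $\kappa$ is an upper bound on it. Unless stated otherwise, $\mathcal K$ is closed and convex.

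Let $P_A=A^\dagger A$, and put

$$H_{LS}=A^TA/\|A\|^2,\qquad H_{BP}=P_A,\qquad\text{so that}\qquad \kappa^{-1}H_{BP}\preceq H_{LS}\preceq H_{BP}\preceq I .$$

For either choice of $H$, let $M=I-H$ and $f_H(x)=\frac12\|x-A^\dagger y\|_H^2$. Thus $f_{LS}=\ell_{LS}/\|A\|^2$ and $f_{BP}=\ell_{BP}$. With the step-size $\|\nabla^2\ell\|^{-1}$ used in [14], PGD reads $x_{t+1}=\mathcal P_{\mathcal K}(x_t-\nabla f_H(x_t))$.

Let $x_*$ minimize $f_{BP}$ on $\mathcal K$, and define

$$\mathcal D=\mathcal K-x_*,\qquad b=A^\dagger(y-Ax_*),\qquad \nu=\|b\|,\qquad \Delta=f_{LS}(x_*)-\inf_{\mathcal K}f_{LS}.$$

We call $\nu$ the *residual*, and call the data *consistent* if $\nu=0$. Always $0\le\Delta\le\nu^2/2$, and $\Delta=0$ means that $x_*$ minimizes both objectives. The errors $h_t=x_t-x_*$ satisfy

$$h_{t+1}=\mathcal P_{\mathcal D}(Mh_t+Hb).\tag{2.1}$$

For $h\ne0$ let $q_H(h)=\|h\|_M^2/\|h\|^2$. The quantities $P_{LS}$ and $P_{BP}$ of [14] are the suprema of $q_{LS}$ and $q_{BP}$ over $\mathcal D\setminus\{0\}$.

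**Definition 2.1.** Fix $r>0$. The *iteration count* $T_H(\varepsilon)$ is the least $T$ such that $\|x_t-x_*\|\le\varepsilon$ for all $t\ge T$ and all $x_0$ with $\|x_0-x_*\|\le r$. It is infinite if there is no such $T$.

Throughout, $0<\varepsilon\le r/4$ and $L=\log(r/\varepsilon)$.

We use some standard facts. Let $F=f_H+g$ with $g$ proper, closed and convex, and let $x_{t+1}=\operatorname{prox}_g(x_t-\nabla f_H(x_t))$. PGD is the case where $g$ is an indicator function. This iteration map is nonexpansive, and for every $v$ [2, Theorem 10.16]

$$F(x_{t+1})-F(v)\le\tfrac12\|x_t-v\|^2-\tfrac12\|x_{t+1}-v\|^2.\tag{2.2}$$

In particular, the distance to a minimizer never increases. Taking $v=x_t$, and then applying the Cauchy–Schwarz inequality, gives

$$\|x_{t+1}-x_t\|^2\le2(F(x_t)-F(x_{t+1})),\qquad \|x_t-x_0\|^2\le2t\,(F(x_0)-\inf F).\tag{2.3}$$

For PGD and any $\bar x\in\mathcal K$, the variational inequality of the projection gives

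$$\|x_{t+1}-\bar x\|^2\le\langle M(x_t-\bar x)-\nabla f_H(\bar x),\,x_{t+1}-\bar x\rangle .$$

This has two consequences. If $x_*$ minimizes $f_H$ on $\mathcal K$ and $h_{t+1}\ne0$, then

$$\|h_{t+1}\|\le\sqrt{q_H(h_t)\,q_H(h_{t+1})}\;\|h_t\|.\tag{2.4}$$

If $\langle\nabla f_H(\bar x),x-\bar x\rangle\ge\mu\|x-\bar x\|$ for all $x\in\mathcal K$, with $\mu>0$, we call $\bar x$ a *$\mu$-sharp minimizer* (cf. [11]). In that case

$$\|x_{t+1}-\bar x\|\le\max\{\|x_t-\bar x\|-\mu,\,0\}.\tag{2.5}$$

For a polytope, it suffices to check sharpness at the vertices.

## 3. Comparing PGD Iteration Counts

We begin with a small example in which LS is much faster than BP. Sections 3.2 and 3.3 settle the case of consistent data, and Section 3.4 treats general data. The longer proofs are deferred to Appendix A.

### 3.1. Warm-Up: Two Measurements of Three Unknowns

For $0<\theta\le1/4$ let

$$G=\begin{pmatrix}1-\theta&\theta\\ \theta&1-\theta\end{pmatrix}.$$

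Its eigenvalues are $1$ and $1-2\theta$.

**Proposition 3.1.** *Let $R,\nu>0$ and $0<\sigma\le\min\{1/2,\nu/R\}$. Let $\mathcal K$ be the $\ell_1$-ball of radius $R$ in $\mathbb R^3$. There is an instance with $m=2$, condition number $1/(1-2\theta)$ and residual $\nu$ such that:*

- *$x_*=(R,0,0)$ is the unique minimizer of both objectives;*
- *LS reaches $x_*$ exactly, from every $x_0$, within $1+\lceil2R/(\theta\nu\sigma)\rceil$ iterations;*
- *BP started at $x_0=0$ satisfies $\|x_t-x_*\|=R(1-\sigma^2)^t/\sqrt2$ for all $t\ge1$.*

*Proof.* Let $d=(1,-1,0)/\sqrt2$ and $e_3=(0,0,1)$. Let $U$ have the orthonormal rows

$$u_1=(1,1,0)/\sqrt2,\qquad u_2=\sigma d+\sqrt{1-\sigma^2}\,e_3 .$$

Take $A=G^{1/2}U$ and $y=A(x_*+\nu u_1)$. Then $b=\nu u_1$.

**LS case.** The vector $g=-\nabla f_{LS}(x_*)=\nu((1-\theta)u_1+\theta u_2)$ satisfies $g_1-g_2=\sqrt2\,\theta\nu\sigma$ and $g_2\ge|g_3|$. Hence $\langle g,x_*-v\rangle\ge\theta\nu\sigma\|x_*-v\|$ at every vertex $v$ of $\mathcal K$. Since $\|x_1-x_*\|\le2R$, the claim follows from (2.5).

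**BP case.** On $\mathcal D$ we have $\langle b,h\rangle\le0$, with equality only for multiples of $d$. Also $P_Ad\ne0$. So $x_*$ is the unique minimizer. For $h=-\tau d$ with $0\le\tau\le R/\sqrt2$,

$$Mh+b=-\tau(1-\sigma^2)d+\big(\nu/\sqrt2,\ \nu/\sqrt2,\ \tau\sigma\sqrt{1-\sigma^2}\big).$$

Since $\sigma R\le\nu$, the last vector is an outer normal to $\mathcal K$ along the edge from $(R,0,0)$ to $(0,R,0)$. So the next error is $-\tau(1-\sigma^2)d$. Finally, $h_0=-R(u_1+d)/\sqrt2$ and $Mu_1=0$, so the first step is the same as from $\tau=R/\sqrt2$. ∎

For large $N$, choose $\sigma=2R/(\theta\nu(N-1))$. Then LS terminates in $N$ iterations, whereas for $r\ge R$

$$T_{BP}(2\varepsilon)\ge\frac{\theta^2\nu^2(N-1)^2}{8R^2}\,\log\frac{R}{2\sqrt2\,\varepsilon}.\tag{3.1}$$

The two objectives have the same minimizer and the same tangent cone, and $P_{BP}\le P_{LS}$. The reversal is caused by the residual, which pushes the LS iterates along the edge at constant speed.

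### 3.2. General Analysis for Consistent Data

When the residual vanishes, PGD cannot converge much faster than the Rayleigh quotient of its initial error allows.

**Lemma 3.2.** *Let $\nu=0$ and $h_0\in\mathcal D\setminus\{0\}$. For both objectives, all $t\ge0$ and all $0<\eta<1$,*

$$\|h_t\|\ge\eta\;q_H(h_0)^{(t+1/2)/(1-\eta)^2}\,\|h_0\|.$$

The proof views PGD as a proximal point method for the convex function $\sqrt{2f_H}$ on $\mathcal K$, in the seminorm $\|\cdot\|_M$. Once the slope of this function is small along an orbit, it stays small. Monotonicity of this kind is known for the proximal point method [5] and for alternating projections [7].

**Corollary 3.3.** *If $\nu=0$ and $\mathcal K\ne\{x_*\}$, then $\lim_{t\to\infty}\sup_{\|h_0\|\le r}\|h_t\|^{1/t}$ equals $P_{LS}$ for LS and $P_{BP}$ for BP.*

*Proof.* The upper bound follows from (2.4). For the lower bound, scale any nonzero $h\in\mathcal D$ into the ball of radius $r$, which does not change $q_H(h)$. Apply Lemma 3.2, and let $t\to\infty$ and then $\eta\to0$. ∎

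This establishes the tightness asked about in [14, §3.3] for consistent data and convex priors. It gives no information at a prescribed accuracy, and it gives no comparison when both rates equal one. The next theorem covers both situations.

**Theorem 3.4.** *For every closed convex $\mathcal K$, every full row-rank $A$ and consistent data,*

$$T_{BP}(2\varepsilon)\le\big(T_{LS}(\varepsilon)+1\big)\Big(\log\log\frac r\varepsilon+C\Big),\tag{3.2}$$

$$T_{LS}(2\varepsilon)\le\kappa\big(T_{BP}(\varepsilon)+1\big)\Big(\log\log\frac r\varepsilon+C\Big)+2\kappa\log\frac r\varepsilon.\tag{3.3}$$

The double logarithm is a harmonic sum. If LS needs at most $N$ iterations, Lemma 3.2 forces a restricted rate of roughly $e^{-l/N}$ or better at distance $\varepsilon e^l$ from the solution. BP therefore crosses that scale in about $N/l$ iterations, and $l$ ranges up to $L$.

### 3.3. Sharpness for the $\ell_1$-Norm Prior

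In view of Corollary 3.3, one might expect (3.2) to hold with a constant factor. In fact, the factors in both (3.2) and (3.3) are exact up to an additive term that depends only on $\kappa$.

**Theorem 3.5.** *For every $\kappa>1$ there is a constant $C_\kappa$ with the following property. Let $0<\varepsilon\le r/4$ and $J=\lfloor\sqrt L\rfloor$, and let $N$ be sufficiently large in terms of $\kappa$ and $r/\varepsilon$. Then there are two instances, each with*

- *a matrix $A$ of size $2J\times(N+2)J$ and condition number at most $\kappa$;*
- *a $J$-sparse signal $x_*$ with $\|x_*\|\le r$, and $y=Ax_*$;*
- *the prior $\mathcal K=\{x:\|x\|_1\le\|x_*\|_1\}$, in which $x_*$ is the only solution of $Ax=y$;*

*for which, respectively:*

*(a) $T_{LS}(\varepsilon)\le N$ and $T_{BP}(2\varepsilon)\ge N(\log\log(r/\varepsilon)-C_\kappa)$;*

*(b) $T_{BP}(\varepsilon)\le N$ and $T_{LS}(2\varepsilon)\ge\kappa N(\log\log(r/\varepsilon)-C_\kappa)$.*

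*The upper bounds hold from every $x_0\in\mathbb R^n$, and the lower bounds hold from $x_0=0$.*

The instances depend on $r/\varepsilon$, and the nonzero entries of $x_*$ have widely different magnitudes. The $\ell_1$ constraint and the measurements essentially confine the error to a box, whose shorter sides are the more slowly converging directions. The faster method reduces all these directions at once. The slower method couples them weakly, so each direction is refilled by the next larger one and they converge one after another.

**Remark.** Convexity cannot be dropped from Theorem 3.4. Let $Ax=(x_1,x_2/\sqrt2)$, $y=0$ and $\mathcal K=\{0,\,(4,3,3),\,(6,2,7)\}$. From $(6,2,7)$, the BP gradient step gives $(0,0,7)$. Its squared distances to the three points are $49,41,40$, so BP never moves. The LS step gives $(0,1,7)$, with squared distances $50,36,37$. From $(4,3,3)$, the LS step gives $(0,\frac32,3)$, which is closest to $0$. Thus LS finds the solution in three iterations from every initial point.

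### 3.4. Inconsistent Data and Distinct Minimizers

We now allow arbitrary data. The point $x_*$ minimizes the BP objective, and need not minimize the LS objective.

**Theorem 3.6.** *Let $\mathcal K$ be closed and convex, let $N\ge T_{LS}(\varepsilon)$ be an integer, and put $\bar\varepsilon=\varepsilon+\sqrt{2N\Delta}$. Then*

$$T_{BP}(2\bar\varepsilon)\le(N+1)\Big(\log\log\frac r\varepsilon+C\Big)+72\Big(\frac{N\nu}{\bar\varepsilon}\Big)^2 .$$

For a common minimizer, $\bar\varepsilon=\varepsilon$. For large $N$, both terms are then necessary. The first is attained in Theorem 3.5(a). The second is attained, up to a factor depending only on $\kappa$, by (3.1) with $R=4\varepsilon$.

For distinct minimizers, the guarantee stops at the accuracy $2\bar\varepsilon$. This restriction is necessary, however close the minimizers are.

**Proposition 3.7.** *Let $0<\theta\le1/4$, $R,\nu>0$ and $0<\delta\le\min\{R,\theta\nu/2,R^2/(\theta\nu)\}$. Put $N=1+\lceil16R^2/(\theta\nu\delta)\rceil$. For every $T$ there is an instance in $\mathbb R^3$, with condition number $1/(1-2\theta)$, residual $\nu$ and a triangle $\mathcal K$ of diameter at most $2R$, such that:*

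- *the two minimizers are unique and at distance $\delta$, and $\sqrt{2N\Delta}\le6R$;*
- *LS reaches its minimizer within $N$ iterations from every $x_0$;*
- *some BP orbit starting in $\mathcal K$ has $\|x_T-x_*\|>R/2$.*

Taking $\varepsilon=\delta$ and $r=4R$ gives $\bar\varepsilon\le7R$. Hence $T_{BP}(\bar\varepsilon/14)$ admits no finite bound in terms of $N,\nu,r,\varepsilon$ and $\kappa$.

## 4. Comparison Beyond PGD

Consider the penalized objectives $f_{LS}+\beta_{LS}s$ and $f_{BP}+\beta_{BP}s$, where $s$ is proper, closed and convex. They are minimized by

$$x_{t+1}=\operatorname{prox}_{\beta s}\big(x_t-\nabla f_H(x_t)\big),$$

with the corresponding weight $\beta$. We assume $0<\beta_{LS}\le\beta_{BP}$, so that LS does not benefit from a stronger proximal step. In this section $x_*$ is a common minimizer of the two penalized objectives. The quantities $b$, $\nu$ and $T_H$ are defined as before.

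**Theorem 4.1.** *(a) Under these assumptions, if $T_{LS}(\varepsilon)\le N$, then*

$$T_{BP}(2\varepsilon)\le C\Big(N\log\frac r\varepsilon+\Big(\frac{N\nu}{\varepsilon}\Big)^2\Big).$$

*(b) For every $\kappa>1$ there is $c_\kappa>0$ with the following property. For all $N\ge9$ and $r/\varepsilon\ge1/c_\kappa$, some instance with condition number at most $\kappa$, $\nu=0$, $\beta_{LS}=\beta_{BP}$ and a strongly convex extended-valued $s$ satisfies*

$$T_{LS}(\varepsilon)\le N,\qquad T_{BP}(2\varepsilon)\ge c_\kappa N\log(r/\varepsilon).$$

The proof appears in Appendix B. The quadratic term in (a) is necessary because PGD is a special case. In (b) the proximal mapping is a contraction, so the loss occurs even under the null-space contraction condition of [14, §4].

## 5. Conclusion

For convex constraints and consistent data, the inequality $P_{BP}\le P_{LS}$ correctly orders the worst-case asymptotic rates. At finite accuracy, BP can lose a factor $\log\log(r/\varepsilon)+O(1)$, and no more. A penalty can raise this factor to a logarithm, and a residual can make the loss quadratic. With distinct minimizers or a non-convex prior, the loss can be unbounded.

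These are worst-case statements, and they are compatible with the advantage of BP observed in [14]. The dimensions in Theorem 3.5 grow with $r/\varepsilon$ and $N$. We do not know the largest possible loss for consistent data in a fixed dimension.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.2

Write $q=q_H(h_0)$. If $q=0$ there is nothing to prove, and if $q=1$ the orbit is constant. Assume $0<q<1$, and set

$$g_t=\|h_t\|_H,\qquad z_t=\|h_t\|_M,\qquad d_t=\|h_t-h_{t-1}\|_M .$$

For $t\ge1$ and $v\in\mathcal D$, we have $\langle Mh_{t-1}-h_t,\,v-h_t\rangle\le0$. Since $M+H=I$, this gives

$$\langle M(h_t-h_{t-1}),\,v-h_t\rangle\ge\langle Hh_t,\,h_t-v\rangle\ge g_t\,(g_t-\|v\|_H).$$

The choices $v=h_{t-1}$, $v=h_{t+1}$ and $v=0$ yield, respectively,

$$\text{(i) } d_t^2\le g_t(g_{t-1}-g_t),\qquad\text{(ii) } g_t(g_t-g_{t+1})\le d_td_{t+1},\qquad\text{(iii) } g_t^2\le d_tz_t .$$

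Let $\lambda=g_0/((1-\eta)z_0)$. Call step $t$ *slow* if $d_t\le\lambda g_t$, and *fast* otherwise.

*A slow step is followed by a slow step.* If $g_t=0$, then (i) at time $t+1$ gives $d_{t+1}=0$. If $g_t>0$ and step $t$ is slow, then (ii) gives $g_t-g_{t+1}\le\lambda d_{t+1}$. By (i), $d_{t+1}^2\le\lambda g_{t+1}d_{t+1}$, so step $t+1$ is slow.

*The fast steps have small total length.* At a fast step $d_t>0$, so $g_t>0$ by (i). Then (i) gives $\lambda d_t\le g_{t-1}-g_t$. The fast steps form an initial segment, so their lengths $d_t$ sum to at most $g_0/\lambda=(1-\eta)z_0$. Hence $z_t\ge\eta z_0$ throughout that segment.

*Slow steps contract little.* At a slow step, (iii) gives $g_t\le\lambda z_t$. So $z_{t-1}\le z_t+d_t\le(1+\lambda^2)z_t$.

Together these give $\|h_t\|\ge z_t\ge\eta z_0(1+\lambda^2)^{-t}$. Now $z_0=\sqrt q\,\|h_0\|$, and Bernoulli's inequality gives

$$1+\lambda^2=1+\frac{1/q-1}{(1-\eta)^2}\le q^{-1/(1-\eta)^2}.$$

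The lemma follows. ∎

### A.2. Proof of Theorem 3.4

For an integer $N\ge1$, write $N'=N+\frac12$. We first convert bounds on $q_H$ into iteration counts.

**Lemma A.1.** *Suppose that $x_*$ minimizes $f_H$ on $\mathcal K$, and let $\varepsilon'\ge\varepsilon$. Let $\phi$ be positive, nondecreasing and $(1/N')$-Lipschitz on $(0,\infty)$. Suppose that*

$$q_H(h)\le\exp\big(-\phi(\log(\|h\|/\varepsilon'))\big)\qquad\text{for all }h\in\mathcal D\text{ with }\varepsilon'<\|h\|\le r.$$

*Then*

$$T_H(2\varepsilon')\le2+\frac{N+1}{N'}\int_{\log2}^L\frac{dl}{\phi(l)}.$$

*Proof.* Suppose that $\|h_0\|\le r$ and $\|h_T\|>2\varepsilon'$. Put $l_t=\log(\|h_t\|/\varepsilon')$. Then $L\ge l_1\ge\dots\ge l_T>\log2$. For $1\le t<T$, inequality (2.4) gives $l_t-l_{t+1}\ge\phi(l_{t+1})$. Therefore

$$\int_{l_{t+1}}^{l_t}\frac{dl}{\phi(l)}\ge\int_0^{\phi(l_{t+1})}\frac{du}{\phi(l_{t+1})+u/N'}=N'\log\Big(1+\frac1{N'}\Big)\ge\frac{N'}{N+1}.$$

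The last step uses $\log(1+x)\ge2x/(2+x)$. Summing over $t$ bounds $T-1$ and proves the lemma. ∎

For $l>0$ define

$$\psi(l)=\sup_{0<\eta<1}(1-\eta)^2(l+\log\eta).$$

This function is positive, nondecreasing, $1$-Lipschitz and at most $l$. For $l\ge2$, the choice $\eta=1/l$ gives $\psi(l)\ge l-\log l-2$. So $1/\psi(l)-1/l$ is integrable on $[\log2,\infty)$, and

$$\int_{\log2}^L\frac{dl}{\psi(l)}\le\log L+C.\tag{A.1}$$

Suppose that $\nu=0$ and $T_H(\varepsilon)\le N$. Applying Lemma 3.2 at time $N$ and optimizing over $\eta$ gives

$$q_H(h)\le\exp\big(-\psi(\log(\|h\|/\varepsilon))/N'\big)\qquad(h\in\mathcal D,\ \varepsilon<\|h\|\le r).\tag{A.2}$$

To prove (3.2), let $N=T_{LS}(\varepsilon)$, which we may assume finite. Since $q_{BP}\le q_{LS}$, Lemma A.1 applies to BP with $\phi=\psi/N'$. Now use (A.1).

To prove (3.3), let $N=T_{BP}(\varepsilon)$. We have $1-q_{LS}\ge(1-q_{BP})/\kappa$ and $1-e^{-x}\ge x/(1+x)$. So (A.2) shows that Lemma A.1 applies to LS with

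$$\phi=\frac{\psi}{\kappa(N'+\psi)}.$$

Here $1/\phi=\kappa N'/\psi+\kappa$ and $(N+1)/N'\le2$, so (3.3) follows from (A.1). ∎

### A.3. Proof of Theorem 3.5

We first show that PGD on an $\ell_1$-ball can reproduce any two comparable quadratic gradient flows on a box. The passage to the limit follows the standard method of evolution variational inequalities [1].

Fix $a\in(0,\infty)^J$ and let $\Pi=\prod_j[0,a_j]$. For $B\succ0$, a *$B$-flow* is a locally absolutely continuous curve $p:(0,\infty)\to\Pi$ such that, for almost every time,

$$\dot p_j\le-(Bp)_j\ \text{ if }p_j>0,\qquad \dot p_j\ge-(Bp)_j\ \text{ if }p_j<a_j.\tag{A.3}$$

**Lemma A.2.** *Let $B_{BP}\succ0$ and $\kappa^{-1}B_{BP}\preceq B_{LS}\preceq B_{BP}$. For each $N$ there is a consistent instance with*

- *$A$ of size $2J\times(N+2)J$ and condition number at most $\kappa$;*
- *$x_*=(a/\sqrt2,0,0)$, which is the only solution of $Ax=y$ in $\mathcal K=\{\|x\|_1\le\|x_*\|_1\}$.*

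*These instances have the following property. Choose either objective, let $B$ be its matrix, and take any sequence $N\to\infty$ with arbitrary initial points. Then there are a subsequence and a $B$-flow $p$ such that*

$$\|x_{\lfloor Nt\rfloor}-x_*\|\to\|p(t)\|\qquad\text{for all }t>0.$$

*If the initial points are zero, then $p(0+)=a/2$.*

*Proof.* **Coordinates.** Write $h=x-x_*=(h^+,h^-,w)\in\mathbb R^J\times\mathbb R^J\times\mathbb R^{NJ}$. We use the orthonormal coordinates $(\xi,p,w)$, where

$$\xi=(h^++h^-)/\sqrt2,\qquad p=(h^--h^+)/\sqrt2 .$$

In these coordinates, $h\in\mathcal D$ if and only if

$$\sum_j\max\{|a_j+2\xi_j|,\,|a_j-2p_j|\}+\sqrt2\,\|w\|_1\le\sum_ja_j .$$

So $(0,v,0)\in\mathcal D$ for all $v\in\Pi$. The $j$th maximum is at least $a_j+2\operatorname{dist}(p_j,[0,a_j])-2|\xi_j|$. Hence, on $\mathcal D$,

$$\operatorname{dist}(p,\Pi)\le\sqrt J\,\|\xi\|,\qquad\|w\|_1\le\sqrt{2J}\,\|\xi\|.\tag{A.4}$$

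Also $\|h\|\le\rho:=2\|x_*\|_1$ on $\mathcal D$, and $\rho$ does not depend on $N$.

**The matrix.** Let $S:\mathbb R^{NJ}\to\mathbb R^J$ sum each block of $N$ coordinates and divide by $\sqrt N$. Then $SS^T=I$ and $\|Sw\|\le\|w\|_1/\sqrt N$. Define

$$Uh=\Big(\xi,\ (I+B_{BP}/N)^{-1/2}\big(Sw+N^{-1/2}B_{BP}^{1/2}p\big)\Big),$$

$$A=\operatorname{diag}\big(I,\ B_{LS}^{1/2}B_{BP}^{-1/2}\big)\,U,\qquad y=Ax_*.$$

The matrix $U$ has orthonormal rows. Hence $\|A\|=1$ and the eigenvalues of $AA^T$ lie in $[1/\kappa,1]$. If $h\in\mathcal D$ and $Ah=0$, then $\xi=0$. This gives $w=0$ by (A.4), and then $p=0$. So the solution is unique.

As functions of $h$, both objectives have the form

$$f(h)=\tfrac12\|\xi\|^2+\tfrac12\|V_NSw+N^{-1/2}E_Np\|^2,$$

where $\|V_N\|\le1$ and $E_N\to B^{1/2}$. By (A.4), on $\mathcal D$,

$$f(h)\ge\tfrac12\|\xi\|^2-\tfrac{\sqrt{2J}}N\|\xi\|\,\|E_Np\|+\tfrac1{2N}\|E_Np\|^2\ge\Big(\tfrac1{2N}-\tfrac J{N^2}\Big)\|E_Np\|^2.$$

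Put $g(p)=\frac12p^TBp$. Uniformly over $h\in\mathcal D$ and $v\in\Pi$, we obtain

$$Nf(h)\ge g(p)-o(1),\qquad Nf(0,v,0)=g(v)+o(1).\tag{A.5}$$

**The limit.** Let $h_k=(\xi_k,p_k,w_k)$ be an orbit. It lies in $\mathcal D$ for $k\ge1$. By (2.2) and (2.3), for $k\ge2$,

$$\sum_{i\ge k}\|h_{i+1}-h_i\|^2\le2f(h_k)\le\frac{\rho^2}{k-1}.$$

Interpolate the points $p_k$ linearly at the times $k/N$. The interpolants are uniformly bounded, and their derivatives are bounded in $L^2(t_0,\infty)$ for every $t_0>0$. A subsequence therefore converges locally uniformly on $(0,\infty)$ to a locally absolutely continuous curve $p$.

Since $\|\xi_k\|^2\le2f(h_k)$, inequality (A.4) shows that $\xi_{\lfloor Nt\rfloor}$ and $w_{\lfloor Nt\rfloor}$ tend to zero in norm, and that $p(t)\in\Pi$.

Sum (2.2) with the comparison point $(0,v,0)$, where $v\in\Pi$, and use (A.5). In the limit, for $0<t'<t$,

$$\tfrac12\|p(t)-v\|^2-\tfrac12\|p(t')-v\|^2\le\int_{t'}^t\big(g(v)-g(p(\tau))\big)\,d\tau .$$

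At each point of differentiability, this gives $\langle\dot p,p-v\rangle\le g(v)-g(p)$ for all $v\in\Pi$. Replace $v$ by $p+\alpha(v-p)$ and let $\alpha\downarrow0$. We obtain $\langle\dot p+Bp,\,v-p\rangle\ge0$, which implies (A.3).

If $x_0=0$, then $h_0=(-a/2,a/2,0)$ and

$$h_0-\nabla f(h_0)=(0,a/2,0)+O(N^{-1/2}).$$

The same estimate holds for $h_1$. Summing (2.2) from $k=1$ with $v=a/2$ gives $\|p(t)-a/2\|^2\le2t\,g(a/2)$. Hence $p(0+)=a/2$. ∎

We now choose the box and the matrices. Let $\Lambda$ be the path Laplacian, defined by $p^T\Lambda p=\sum_{j<J}(p_{j+1}-p_j)^2$. Then $0\preceq\Lambda\preceq4I$. Set

$$\gamma=\tfrac14\min\{1,\kappa-1\},\qquad a_j=\varepsilon e^{j^2},\qquad\lambda_j=j^2+\log(2j),$$

$$B_0=\operatorname{diag}(\lambda_j),\qquad B_1=B_0+\gamma\Lambda .$$

Since $B_0\succeq I$, we have $B_0\preceq B_1\preceq\kappa B_0$. Since $J^2\le L$ and $a_j\le e^{-3}a_{j+1}$, we have $\|a\|/\sqrt2\le r$.

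**Every $B_0$-flow is fast.** By (A.3), $p_j(1)\le a_je^{-\lambda_j}=\varepsilon/(2j)$. Thus

$$\|p(1)\|^2\le\pi^2\varepsilon^2/24<\varepsilon^2.\tag{A.6}$$

**Every $B_1$-flow from $a/2$ is slow.** Put $c_j=\lambda_j+2\gamma$ and $p_{J+1}=0$. Since $p\ge0$, (A.3) gives

$$\dot p_j\ge-c_jp_j+\gamma p_{j+1}\qquad\text{whenever }p_j<a_j.\tag{A.7}$$

Choose $j_0\ge2$, depending only on $\gamma$, such that $2j+1>\log(c_j/\gamma)$ for all $j\ge j_0$. We may assume $J>j_0$, because otherwise the claimed lower bounds are trivial for large $C_\kappa$. Define $t_J=0$ and

$$t_j=t_{j+1}+\frac1{c_{j+1}}\log\frac{\gamma a_{j+1}}{c_ja_j}\qquad(j_0\le j<J).$$

We prove by downward induction on $j$ that

$$p_j(t)\ge\chi_j(t):=\tfrac12a_j\exp\big(-c_j\max\{t-t_j,0\}\big).$$

Consider a time at which $p_j<\chi_j$ and (A.7) holds. If $t>t_j$, then $\dot p_j\ge-c_j\chi_j=\dot\chi_j$. If $t<t_j$, then $j<J$, and the induction hypothesis gives

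$$\gamma p_{j+1}(t)\ge\gamma\chi_{j+1}(t_j)=c_ja_j/2.$$

In this case $\dot p_j\ge0=\dot\chi_j$. So the positive part of $\chi_j-p_j$ is nonincreasing. It vanishes at time zero, which proves the claim.

In particular, with $t_*=t_{j_0}$,

$$\|p(t_*)\|\ge a_{j_0}/2>2\varepsilon.\tag{A.8}$$

Moreover,

$$t_*=\sum_{j=j_0}^{J-1}\frac{2j+1-\log(c_j/\gamma)}{c_{j+1}}=\sum_{j=j_0}^{J-1}\Big(\frac2j+O_\gamma\Big(\frac{\log j}{j^2}\Big)\Big)\ge\log L-C_\kappa .$$

**Conclusion of the proof.** For (a), apply Lemma A.2 with $B_{LS}=B_0$ and $B_{BP}=B_1$. For all large $N$, the LS error at time $N$ is at most $\varepsilon$ from every initial point. Otherwise a subsequence would contradict (A.6). Likewise, by (A.8), the BP error from zero at time $\lfloor Nt_*\rfloor$ exceeds $2\varepsilon$ for all large $N$. The errors are nonincreasing, so (a) follows.

For (b), take $B_{BP}=B_0$ and $B_{LS}=B_1/\kappa$. A $(B_1/\kappa)$-flow is a $B_1$-flow slowed down by the factor $\kappa$, so the same argument applies. ∎

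### A.4. Proof of Theorem 3.6

Put $\varepsilon'=\varepsilon+\sqrt N\nu$. Since $\Delta\le\nu^2/2$, we have $\varepsilon'\ge\bar\varepsilon$.

**Reaching accuracy $2\varepsilon'$.** Let $h_t$ be an LS orbit with $\|h_0\|\le r$. Let $\tilde h_t$ start at the same point and follow (2.1) with $b$ replaced by zero. In an eigenbasis of $H$, each coordinate of $Mv+Hb$ is a convex combination of the corresponding coordinates of $v$ and $b$. Hence

$$\|h_{t+1}-\tilde h_{t+1}\|^2\le\|M(h_t-\tilde h_t)+Hb\|^2\le\|h_t-\tilde h_t\|^2+\nu^2 .$$

Thus $\|\tilde h_N\|\le\varepsilon'$. Lemma 3.2, applied to $\tilde h$, gives (A.2) for $q_{LS}$ with $\varepsilon'$ in place of $\varepsilon$. The same bound then holds for $q_{BP}$. Lemma A.1 does not require consistent data. It shows that BP is within $2\varepsilon'$ of $x_*$ after $(N+1)(\log L+C)$ iterations.

**Reaching accuracy $2\bar\varepsilon$.** Let $h\in\mathcal D$ with $2\bar\varepsilon\le\|h\|\le r$. Put $\alpha=\|h\|^2$ and $u=\|P_Ah\|$. Then

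$$f_{LS}(x_*+h)-\inf_{\mathcal K}f_{LS}\le\Delta+\tfrac12u^2+\nu u .$$

Run LS from $x_*+h$ for $N$ iterations. By (2.3),

$$\|h\|\le\bar\varepsilon+\sqrt{Nu^2+2N\nu u}.$$

So $\alpha/4\le Nu^2+2N\nu u$. One of the two terms on the right is at least $\alpha/8$, and therefore

$$\frac1{u^2}\le\frac{8N}\alpha+\frac{256N^2\nu^2}{\alpha^2}=:W(\alpha).\tag{A.9}$$

Along a BP orbit, (2.4) gives $\alpha_{t+1}\le\alpha_t-u_t^2$. Since $W$ is decreasing, each step with $t\ge1$ and $\alpha_{t+1}>4\bar\varepsilon^2$ satisfies $\int_{\alpha_{t+1}}^{\alpha_t}W\ge1$. After the first phase, the number of such steps is at most

$$\int_{4\bar\varepsilon^2}^{4\varepsilon'^2}W\le16N\log\frac{\varepsilon'}{\bar\varepsilon}+\frac{64N^2\nu^2}{\bar\varepsilon^2}\le8N+\frac{72N^2\nu^2}{\bar\varepsilon^2}.$$

Here we used $\log(\varepsilon'/\bar\varepsilon)\le\sqrt N\nu/\bar\varepsilon\le\frac12(1+N\nu^2/\bar\varepsilon^2)$. Adding the two phases and one final step proves the theorem. ∎

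### A.5. Proof of Proposition 3.7

Take $A=[\,G^{1/2}\ \ 0\,]$ and $y=A(\nu,0,0)^T$. For $0<\sigma\le\delta/2$, let $\mathcal K$ have the vertices

$$0,\qquad \bar x=(0,\delta,0),\qquad v=(0,\sigma,R).$$

On $\mathcal K$, up to additive constants,

$$f_{BP}=\tfrac12x_2^2,\qquad f_{LS}=\tfrac12(1-\theta)x_2^2-\theta\nu x_2 ,$$

where $x_2$ is the second coordinate. So $x_*=0$ is the unique BP minimizer, and its residual is $\nu$.

At $\bar x$, the derivative of $f_{LS}$ in the second coordinate is at most $-\theta\nu/2$. Both other vertices lie within $2R$ of $\bar x$, and their second coordinates are smaller by at least $\delta/2$. Hence $\bar x$ is a sharp LS minimizer with $\mu=\theta\nu\delta/(8R)$. By (2.5), LS reaches it within $N$ iterations. Also $\Delta\le\theta\nu\delta\le R^2$, so $N\Delta\le18R^2$.

By (2.3), BP started at $v$ moves at most $\sigma\sqrt T$ in $T$ iterations. Since $\|v\|>R$, it suffices to choose $\sigma$ with $\sigma\sqrt T\le R/2$. ∎

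## Appendix B. Proof of Theorem 4.1

**(a)** Optimality of $x_*$ for BP means that

$$Z(h):=\beta_{BP}\big(s(x_*+h)-s(x_*)\big)-\langle b,h\rangle\ge0 .$$

Define $u\ge0$ by $\frac12u^2=\frac12\|P_Ah\|^2+Z(h)$. This is the excess of the penalized BP objective at $x_*+h$ over its minimum. With $\omega=\beta_{LS}/\beta_{BP}\in(0,1]$, the corresponding LS excess is

$$\tfrac12\|h\|_{H_{LS}}^2+\omega Z(h)+\langle(\omega P_A-H_{LS})b,\,h\rangle\le\tfrac12u^2+\nu u .$$

As in Section A.4, inequality (2.3) now gives (A.9) whenever $2\varepsilon\le\|h\|\le r$ and $u$ is finite.

Along a BP orbit, (2.2) gives $\alpha_t-\alpha_{t+1}\ge u_{t+1}^2$. So for $\alpha\ge4\varepsilon^2$, the number of times $t$ with $\alpha<\alpha_t\le2\alpha$ is at most

$$1+\alpha W(\alpha)=1+8N+256N^2\nu^2/\alpha .$$

Summing over the values $\alpha=2^i\cdot4\varepsilon^2<r^2$, $i\ge0$, proves (a).

**(b)** Take $\gamma$, $\Lambda$ and $\Pi$ as in Section A.3, but now with

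$$a_j=\varepsilon(8/\gamma)^j,\qquad J=\Big\lfloor\frac{\log(r/(2\varepsilon))}{\log(8/\gamma)}\Big\rfloor .$$

For large $r/\varepsilon$ we have $J\ge1$, and $\|a\|\le2a_J\le r$. Let $k=N-2$ and $B=I+\gamma\Lambda$, and set

$$A=B^{-1/2}\big[\,(B/k)^{1/2}\ \ (I-B/k)^{1/2}\,\big],\qquad y=0 .$$

Then $AA^T=B^{-1}$. So $\|A\|=1$ and the condition number is at most $1+4\gamma\le\kappa$.

For $x=(p,w)\in\mathbb R^J\times\mathbb R^J$, define

$$s(x)=\tfrac1k\big(\langle a,p\rangle+\tfrac12\|p\|^2\big)\quad\text{if }p\in\Pi\text{ and }w=0,$$

and $s(x)=\infty$ otherwise. Take $\beta_{LS}=\beta_{BP}=1$. The common minimizer is $x_*=0$, and $\nu=0$. On the domain of $s$, the iteration is

$$p\mapsto\mathcal P_\Pi\Big(p-\frac{B'p+p+a}{k+1}\Big),$$

with $B'=I$ for LS and $B'=B$ for BP.

For LS, coordinate $j$ decreases by at least $a_j/(k+1)$ per iteration until it reaches zero. Counting one iteration to enter the domain gives $T_{LS}(\varepsilon)\le k+2=N$.

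For BP, start at $p=a$. With $p_{J+1}=0$, we have

$$(Bp+p+a)_j\le4a_j-\gamma p_{j+1}\qquad\text{on }\Pi .$$

Thus coordinate $j$ never loses more than $4a_j/(k+1)$ in one iteration. For $j<J$, it stays at $a_j$ as long as $p_{j+1}\ge a_{j+1}/2$. Put $\tau=\lfloor(k+1)/8\rfloor\ge N/16$. By downward induction, $p_j\ge a_j/2$ for all $t\le(J-j+1)\tau$. Since $a_1/2>2\varepsilon$, we get $T_{BP}(2\varepsilon)\ge JN/16$, which proves (b). ∎
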